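\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\operatorname{poly}}

\title{Verifying Data Extraction:\\ The Better the Attack, the Easier the Check}
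\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen et al.\ (ITCS 2025) measure the \emph{quality} of an extraction attack by comparing its length with the Kolmogorov complexity of the set of valid reconstructions. They show that this comparison is hard to carry out if pseudorandom generators exist. We ask how hard it is when the data come from a known, efficiently samplable distribution, and find that the answer depends on the quality being claimed. Writing $n$ for the size of the sampler and of the validity test, we show the following.
\begin{itemize}
\item The complexity can be estimated within a factor $1+\eta$ in polynomial time with $O(\log^6 n/\eta^3)$ alternations. Hence every constant quality can be confirmed with polylogarithmically many alternations, where standard parallel covering algorithms use polynomially many.
\item For a factor $n^{\eps}$, which is enough to confirm attacks of very high quality, constantly many alternations suffice. An efficient estimator with this factor exists if and only if $\NP\subseteq\BPP$.
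\end{itemize}
Both results hold for every efficiently decidable notion of reconstruction, and rest on a low-depth version of the container method from combinatorics. The dependence on $\eta$ is unlikely to be removable: at factor $1+n^{-\eps}$ the problem becomes $\PSPACE$-complete.
\end{abstract}

\section{Introduction}

Suppose that an attacker runs a short program on a trained model and obtains something close to a training example. The owner of the model replies that an equally short program could have produced an equally good output without the model. Cohen, Kaplan, Mansour, Moran, Nissim, Stemmer and Tsfadia~\cite{CKM} proposed a definition that determines who is right.

\begin{definition}[\cite{CKM}]\label{def:extraction}
Let $R$ be a relation between datasets and strings, and let $R_S=\{z: R(S,z)=1\}$ be the set of valid reconstructions of $S$. Let $K(R_S)$ be the minimum length of a program whose output belongs to $R_S$ with probability at least $2/3$. If a program $\cA$ satisfies $\Pr[\cA(y)\in R_S]\ge 2/3$, then it extracts $S$ from the model $y$ with \emph{quality} $1-|\cA|/K(R_S)$.
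\end{definition}

An auditor can run $\cA$ and test its output. To confirm the quality, however, she needs a lower bound on $K(R_S)$. This quantity is uncomputable in the worst case, and \cite{CKM} show that pseudorandom generators make the task hard even on efficiently generated instances. They give no upper bound for such instances. This leads to our question.

\begin{question}\label{q:main}
How much computational power is needed to confirm an extraction attack on efficiently samplable data? Does it depend on the quality of the attack?
\end{question}

For verbatim extraction, where $R_S=\{S\}$, the answer is known. A typical sample has complexity about $\log(1/\Pr[S])$, which one approximate count determines, and approximating it is hard on some samplable distribution exactly when one-way functions exist~\cite{IRS}. But Definition~\ref{def:extraction} was designed to allow approximate and partial reconstructions. Then $R_S$ is exponentially large, and the auditor must rule out that \emph{any} of its members has a short program, however slow.

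\subsection{The auditor's task}

A \emph{setting of size $n$} consists of two Boolean circuits of size at most $n$. The first, $\Samp$, maps $n$ random bits to a dataset $S$. The second evaluates $R(S,z)$ for $z\in\zo^n$. Either circuit may ignore some of its inputs, and we assume that $R_S\ne\emptyset$ for every possible $S$.

Programs are binary strings for a fixed universal machine, on which hard-wiring a string $s$ into a fixed algorithm costs $|s|+O(1)$ bits. We let programs read the two circuits for free. When the circuits are generated from $n$ by an algorithm, this convention changes $K$ by only $O(\log n)$.

\begin{definition}[Estimator]\label{def:est}
An \emph{estimator with factor $\lambda$ and slack $\Lambda$} takes a setting and a dataset $S$, and outputs a number $\Est$. For every setting of size $n$, with probability at least $1-1/n$ over $S\leftarrow\Samp$ and any coins of the estimator, it must hold that
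\[
\Est\;\le\;K(R_S)\;\le\;\lambda\cdot\Est+\Lambda .
\]
\end{definition}

Given an attack $\cA$, the auditor confirms the quality $1-|\cA|/\Est$. By the left inequality she does not overstate the quality, even if $\cA$ was written by someone who has seen $S$. The right inequality limits how much she understates it.

We measure her power by the number of alternations between existential and universal guesses in a polynomial-time computation. Constantly many alternations give the polynomial hierarchy $\PH$, and polynomially many give $\PSPACE$~\cite{CKS}. A function is computed with $D$ alternations if its graph is decided with $D$ alternations.

\subsection{Quality determines the cost of verification}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$, given as an input, there is a deterministic estimator with factor $1+\eta$ and slack $O(\log^3 n/\eta)$ that is computed in polynomial time with $O(\log^6 n/\eta^3)$ alternations.
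\end{theorem}

In particular, let $\eta\le1/4$ and $K(R_S)\gg\log^3 n/\eta^2$. Then $\Est\ge(1-2\eta)K(R_S)$, so an attack of quality $q\ge0$ is confirmed to have quality at least $q-4\eta$.

Attacks whose quality is polynomially close to $1$, like the one in the hardness example of~\cite{CKM}, can be confirmed from a much cruder estimate. For these we determine exactly when an efficient estimator exists.

\begin{theorem}\label{thm:ph}
Fix $0<\eps<1$. There is an estimator with factor and slack $O(n^{\eps})$ that is computed in polynomial time with $O(1/\eps)$ alternations. A probabilistic polynomial-time estimator with these parameters exists if and only if $\NP\subseteq\BPP$.
\end{theorem}

As a complement, we show that attacks of polynomially small quality behave differently.

\begin{theorem}\label{thm:pspace}
There is a polynomial-space estimator with factor $1$ and slack $O(\log n)$. For every fixed $\eps>0$, estimation with factor $1+n^{-\eps}$ and slack $O(\sqrt n)$ is $\PSPACE$-hard under randomized reductions.
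\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:pspace} locate a threshold. For $\eta=n^{-o(1)}$, a factor $1+\eta$ costs only $n^{o(1)}$ alternations. For $\eta=n^{-\Omega(1)}$, it is as hard as all of $\PSPACE$.

\subsection{Towards an estimator with few alternations}

A first attempt is to declare $S$ easy to reconstruct if some $z\in R_S$ is also valid for a fresh dataset with good probability. A variant of the Mona Lisa example of~\cite{CKM} shows that this fails.

\begin{example}
The dataset is one photo. With probability $1/2$ it is the Mona Lisa, and otherwise it is uniformly random. A reconstruction is a pair of photos, and is valid if one of them is the dataset. For every $S$, the pair $(S,\text{Mona Lisa})$ is valid for $S$ and for half of all fresh datasets. Yet a random $S$ has no simple reconstruction.
\end{example}

Thus a reconstruction should get credit only for datasets that are not already accounted for. This suggests greedy set cover: keep selecting reconstructions as long as one of them is valid for a new $2^{-k}$ fraction of the datasets. The covered datasets have $K(R_S)\lesssim k$, and almost all others have $K(R_S)\gtrsim k$. Greedy is sequential, and its parallel versions~\cite{BRS,LN} use a number of rounds that is polylogarithmic in the number $2^n$ of sets. That gives only $\PSPACE$.

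\paragraph{Containers.} We replace the $2^n$ sets by far fewer \emph{containers}. Each set lies almost entirely inside one container, and each container is a union of not too many sets. Applying this step to the containers themselves, and repeating, reduces the logarithm of the number of sets geometrically. This proves Theorem~\ref{thm:ph}. It cannot give a factor close to $1$, because every repetition multiplies the size of the cover by at least $2^k$.

\paragraph{Paying only once.} For Theorem~\ref{thm:main} we maintain nested containers on all levels simultaneously. The step between two levels is charged only for the ratio of their sizes, so the charges telescope. With such a small budget, a step may miss some points. But the missed points form a set much smaller than the one we started from, so we can use it as a better container and begin again. This happens only polylogarithmically many times before the sets become negligible.

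\subsection{Additional related works}

\paragraph{Defining and confirming extraction.} Kaplan et al.~\cite{KMNS} develop a Bayesian extension of Narcissus resiliency, the security notion of~\cite{CKM}. Cooper et al.~\cite{Coo} calibrate extraction scores of language models against non-training data. We know of no earlier upper bound for verifying Definition~\ref{def:extraction} with a general relation.

\paragraph{Complexity of sets of strings.} When $R$ bounds a distortion, $K(R_S)$ is essentially the algorithmic rate-distortion function studied by Vereshchagin and Vit\'anyi~\cite{VV}. They also use set cover to find simple reconstructions, with no bound on computation. Our reduction to covering (Lemma~\ref{lem:est}) is of this kind. The new part is the depth in which we build the cover.

\paragraph{Succinct covering problems.} The closest algorithmic results are those of Fortnow et al.~\cite{FIKU}. They approximate the value of a succinct zero-sum game additively within $\PH$, and multiplicatively within $\PSPACE$. The values relevant to us are about $2^{-k}$, so additive approximation handles only $k=O(\log n)$. Our results hold for every $k$. The hardness proof in Appendix~\ref{app:hard} uses the arithmetization of Shamir and Shen~\cite{Sha,She}. Its soundness argument is modeled on that of Ito, Kobayashi and Matsumoto~\cite{IKM} for no-signaling provers.

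\paragraph{Containers and halving.} Describing a set by a short ``fingerprint'' that determines a container goes back to Kleitman and Winston~\cite{KW}; see also~\cite{BMS,ST}. Our fingerprints are the mistakes of a version of the halving algorithm~\cite{Lit}. Bshouty et al.~\cite{BCG} implemented halving by sampling with an $\NP$ oracle, and we do the same.

\section{Estimation via covers}\label{sec:covers}

Fix a setting of size $n\ge2$. Logarithms are in base $2$. Let $\Omega=\zo^n$ be the set of inputs to $\Samp$, which we call \emph{points}. The \emph{ball} of $z\in\zo^n$ is
\[
B_z=\{x\in\Omega: R(\Samp(x),z)=1\}.
\]

\begin{definition}
A set $Z\subseteq\zo^n$ is a \emph{$k$-cover} if $\bigl|B_z\setminus\bigcup_{z'\in Z}B_{z'}\bigr|\le 2^{-k}|\Omega|$ for every $z\in\zo^n$.
\end{definition}

\subsection{Computing in rounds}

We represent exponentially large objects by \emph{tables}, that is, functions whose arguments and values have length bounded by a fixed polynomial in $n$. A set is represented by its indicator. In one \emph{round} we define a new table. Each of its entries is computed by a fixed polynomial-time algorithm, with an oracle for $\NP$ relative to the earlier tables. Thus a union of exponentially many sets takes one round, as does finding the first element of a set. By adding an argument to all tables, we can run exponentially many copies of a construction in the same rounds.

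A table defined in $D$ rounds is computed in time $D\cdot\poly(n)$ with $O(D)$ alternations. To check a claimed entry, guess the oracle's answers and universally select one of them. Quantify over its witness, existentially for ``yes'' and universally for ``no''. Then guess the results of the table lookups made in testing this witness, and check that they give the claimed answer. Finally, universally select one lookup and check it recursively.

We use two classical results, both of which relativize. Let $Y\subseteq\zo^n$ be given by a table. In $O(1)$ rounds we can approximate $|Y|$ within a factor $1.1$~\cite{Sto}. In $O(1)$ rounds we can also evaluate a \emph{generator} for $Y$: a map from strings of polynomial length to $Y\cup\{\bot\}$ that, on a uniform input, returns each element of $Y$ with probability at least $1/(2|Y|)$~\cite{JVV}.

Throughout, let $g_0=\lceil2\log(n+2)\rceil+4$.

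\begin{lemma}[Nets]\label{lem:net}
Let $Y\subseteq\zo^n$ and subsets $Y_a\subseteq Y$ be given by tables, where $a$ ranges over strings of length $m\le(n+2)^2$. For every integer $b\ge0$, we can compute in $O(1)$ rounds a set of at most $2^{b+g_0}$ elements of $Y$ that meets every nonempty $Y_a$ with $|Y_a|\ge2^{-b}|Y|$. We call it a \emph{$2^{-b}$-net}.
\end{lemma}

\begin{proof}
We may assume that $Y\neq\emptyset$ and $b\le n$. By approximate counting, mark all $a$ with $|Y_a|\ge2^{-b}|Y|$, and no $a$ with $|Y_a|<2^{-b-1}|Y|$. Run the generator for $Y$ on the values of a random $\F_2$-affine map with domain $\zo^{b+3}$. The outputs are pairwise independent, and for a marked $a$ the expected number of them in $Y_a$ is at least $2$. By Chebyshev's inequality they miss $Y_a$ with probability at most $1/2$.

Hence some sequence of $m+1$ affine maps meets all marked sets. Such a sequence has a description of polynomial length, and we can find the first one in $O(1)$ rounds. It produces at most $(m+1)2^{b+3}\le2^{b+g_0}$ elements.
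\end{proof}

\subsection{Small covers give good estimators}

\begin{lemma}\label{lem:count}
Let $E$ be a set of datasets such that $\Pr[S\in E\text{ and }z\in R_S]\le\theta$ for every $z$. Then $\Pr[S\in E\text{ and }K(R_S)\le a]\le3\cdot2^a\theta$ for every $a$.
\end{lemma}

\begin{proof}
The output of a fixed program is independent of $S$. So the probability that $S\in E$ and this output belongs to $R_S$ is at most $\theta$. The datasets in $E$ for which the program succeeds with probability at least $2/3$ therefore have mass at most $3\theta/2$. There are fewer than $2^{a+1}$ programs of length at most $a$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\lambda\ge1$. Suppose that an algorithm with $O(\log n)$ bits of parameters computes in $D$ rounds, for each $k\in\{0,\dots,n+1\}$, a $k$-cover $Z_k$ of size at most $2^{\lambda k+\Lambda}$. Then an estimator with factor $\lambda$ and slack $\Lambda+O(\lambda\log n)$ is computed in $D+O(1)$ rounds. Its failure probability is at most $1/(2n)$.
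\end{lemma}

\begin{proof}
Let $\hat k$ be the least $k$ with $R_S\cap Z_k\ne\emptyset$. It exists for every possible $S$, since an $(n+1)$-cover leaves no point of any ball uncovered. Output $\Est=\max\{0,\hat k-b\}$, where $b=\lceil\log(6n(n+1))\rceil$.

A program can compute $Z_{\hat k}$ and print its member with a given index. Hence
\[
K(R_S)\le\lambda\hat k+\Lambda+O(\log n)\le\lambda\cdot\Est+\Lambda+O(\lambda\log n).
\]
If $K(R_S)<\Est$, then $k=\hat k-1$ satisfies $R_S\cap Z_k=\emptyset$ and $K(R_S)\le k-b$. For each fixed $k$, Lemma~\ref{lem:count} with $\theta=2^{-k}$ bounds the probability of this event by $3\cdot2^{-b}$. Summing over $k\in\{0,\dots,n\}$ gives at most $1/(2n)$.
\end{proof}

\section{Containers in few rounds}

The next lemma underlies all three upper bounds. Its parameter $g$ controls how many sets make up a container, and $r$ controls the number of rounds. Increasing either one reduces the number of containers.

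\begin{lemma}[Containers]\label{lem:cont}
Let $C,V\subseteq\zo^n$ and sets $A_v\subseteq C$, for $v\in V$, be given by tables, with $V\ne\emptyset$. Let $\sigma\ge0$, $g\ge g_0$ and $r\ge1$ be integers. In $O(r)$ rounds we can assign a \emph{fingerprint} $f(v)$ to each $v\in V$, and a set $H_f\subseteq V$ to each fingerprint $f$, so that the \emph{containers} $D_f=\bigcup_{v\in H_f}A_v$ satisfy the following.
\begin{enumerate}
\item $|H_f|\le2^{\sigma+3g}$ for every $f$.
\item $|A_v\setminus D_{f(v)}|\le2^{-\sigma}|C|$ for every $v\in V$.
\item At most $(n+1)^2\,|V|^{(\sigma+g_0)/(rg)}$ fingerprints are used.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\lfloor\log|V|/(rg)\rfloor+1\le n+1$ and $V_1=V$. We run $r$ stages, where $V_i$ is the set of indices that have no fingerprint before stage $i$. For a sequence $X$ of points, let $V_i(X)$ be the set of $v\in V_i$ such that $A_v$ contains every point of $X$. Stage $i$ has three steps.
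\begin{enumerate}
\item[(a)] For every sequence $X$ of fewer than $t$ points, let $H_i(X)$ be a $2^{-\sigma-2g}$-net in $V_i(X)$ for the subsets $V_i(X,x)$, where $x\in\zo^n$. Let $D_i(X)=\bigcup_{v\in H_i(X)}A_v$.
\item[(b)] Let $N_i$ be a $2^{-\sigma}$-net in $C$ for the subsets $A_v\setminus D_i(X)$, where $v\in V_i$ and $|X|<t$.
\item[(c)] For each $v\in V_i$, start from the empty sequence $X$. While $|X|<t$ and $N_i$ meets $A_v\setminus D_i(X)$, append the first point of this intersection to $X$. If the loop ends with $|X|<t$, let $f(v)=(i,X)$ and $H_{f(v)}=H_i(X)$. Otherwise put $v$ in $V_{i+1}$.
\end{enumerate}
Steps (a) and (b) take $O(1)$ rounds by Lemma~\ref{lem:net}. The loop in (c) has polynomial length and consults only tables that are already defined for all $X$. So it also takes $O(1)$ rounds, regardless of $t$.

Item 1 follows from the size of a net. Item 2 holds because $N_i$ misses $A_v\setminus D_{f(v)}$.

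We next show that every index receives a fingerprint. If $x\notin D_i(X)$, then $H_i(X)$ misses $V_i(X,x)$, and so
\[
|V_i(X,x)|\le2^{-\sigma-2g}\,|V_i(X)|.
\]
Each $v\in V_{i+1}$ belongs to $V_i(X)$ for some $X\in N_i^t$ along which this inequality applies $t$ times. As $|N_i|\le2^{\sigma+g_0}$, we obtain
\[
|V_{i+1}|\le2^{(\sigma+g_0)t}\cdot2^{-(\sigma+2g)t}\,|V_i|\le2^{-gt}\,|V_i|.
\]
Since $rgt>\log|V|$, the set $V_{r+1}$ is empty.

The same inequality shows that at most $n+1$ of the sets $V_i$ are nonempty. Each contributes at most $t\cdot2^{(\sigma+g_0)(t-1)}$ fingerprints, which proves Item 3.
\end{proof}

As a first application, take the balls as the sets, with $C=\Omega$, $\sigma=k\le n+1$, $g=g_0$ and $r=n(n+2)$. There are then at most $2(n+1)^2$ fingerprints, so $\bigcup_fH_f$ is a $k$-cover of size $2^{k+O(\log n)}$. By Lemma~\ref{lem:est}, this proves the upper bound in Theorem~\ref{thm:pspace}.

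\section{Very high quality needs constantly many alternations}

\begin{lemma}\label{lem:ph}
For every fixed integer $d\ge1$, a $k$-cover of size $2^{O(n^{1/d}(k+\log n))}$ can be computed in $O(d)$ rounds.
\end{lemma}

\begin{proof}
Let $\rho=\lceil n^{1/d}\rceil\ge2$. Apply Lemma~\ref{lem:cont} $d$ times, with
\[
C=\Omega,\qquad \sigma=k+\lceil\log d\rceil,\qquad g=\rho(\sigma+g_0),\qquad r=1.
\]
The first application is to the balls, and each later one is to the containers produced by the previous one. We index a container by the first index that has its fingerprint, so indices remain $n$-bit strings.

Let $2^{P_j}$ be the number of sets after $j$ applications. Then $P_0=n$ and $P_{j+1}\le P_j/\rho+2\log(n+1)$, which gives $P_d=O(\log n)$. Each final container is a union of at most $2^{d(\sigma+3g)}$ balls. Let $Z$ consist of the indices of all these balls. It has the stated size.

Follow a ball $B_z$ through its $d$ successive containers. Each step loses at most $2^{-\sigma}|\Omega|$ points. So at most $d\,2^{-\sigma}|\Omega|\le2^{-k}|\Omega|$ points of $B_z$ are left uncovered by $Z$.
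\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
The first statement follows from Lemmas~\ref{lem:ph} and~\ref{lem:est} with $d=\lceil2/\eps\rceil$. If $\NP\subseteq\BPP$, then $\PH\subseteq\BPP$~\cite{Zac}. The estimator can then be evaluated in probabilistic polynomial time with additional error $1/(2n)$.

For the converse, let $\Phi$ be a Boolean formula, and let $m=|\Phi|^c$ for a fixed integer $c>1/(1-\eps)$. The dataset is a uniform $S\in\zo^m$. A reconstruction is valid if it begins with $S$, or if it begins with a satisfying assignment of $\Phi$. This setting has size $n=\Theta(m)$.

If $\Phi$ is satisfiable, then $K(R_S)=O(|\Phi|)$, so with high probability $\Est=O(|\Phi|)$. Otherwise, Lemma~\ref{lem:count} with $\theta=2^{-m}$ gives $K(R_S)\ge m/2$ with high probability. In that case $\Est=\Omega(m^{1-\eps})=\omega(|\Phi|)$. One call to the estimator therefore decides satisfiability.
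\end{proof}

\section{Constant quality needs polylogarithmically many alternations}

We may assume that $1/\eta$ is an integer, by rounding it up. We may also assume that it is at most $n$, since otherwise the slack allows the output $\Est=0$. By Lemma~\ref{lem:est}, Theorem~\ref{thm:main} then follows from the next statement.

\begin{theorem}\label{thm:cover}
For $0\le k\le n+1$, a $k$-cover of size $2^{(1+\eta)k+O(\log^3n/\eta)}$ can be computed in $O(\log^6n/\eta^3)$ rounds.
\end{theorem}

We use the parameters
\[
L=\lceil\log n\rceil,\quad M=4L/\eta,\quad k'=k+\lceil LM\log(L+1)\rceil,\quad g=\lceil k'/M\rceil+g_0,\quad r=4LM^2 .
\]
Note that $k'\le Mg$.

\subsection{The construction}

\begin{definition}[Configuration]\label{def:config}
A \emph{configuration} consists of the following.
\begin{enumerate}
\item A forest with levels $0,\dots,L$. The leaves are the strings $z\in\zo^n$, and they form level $0$. Each node below level $L$ has a parent on the next level.
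\item A set $C(v)\subseteq\Omega$ for each node $v$, contained in the set of its parent if it has one. For each leaf, $C(z)\subseteq B_z$.
\item Counters $s_0\ge s_1\ge\dots\ge s_L=0$, all multiples of $g$, such that $|C(v)|\le2^{-s_i}|\Omega|$ for every node $v$ on level $i$.
\item A \emph{current level} $j$, and for each node $v$ on level $j$ a set $Z(v)\subseteq\zo^n$ such that
\[
C(v)\subseteq\bigcup_{z\in Z(v)}B_z\qquad\text{and}\qquad|Z(v)|\le2^{s_0-s_j+4gj}.
\]
\end{enumerate}
The configuration is \emph{light} if $s_0\ge k'$, and \emph{complete} if $j=L$. In either case it is \emph{terminal}.
\end{definition}

The \emph{initial} configuration has a single node, with set $\Omega$, on each of the levels $1,\dots,L$. It has $C(z)=B_z$ and $Z(z)=\{z\}$ for each leaf. Its counters and current level are $0$. Each non-terminal configuration has two successors, defined as follows.

\begin{algo}[Successors of a configuration]\label{alg:step}\leavevmode

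\noindent\textbf{Input:} A non-terminal configuration with current level $j$.

\noindent\textbf{Operation:}
\begin{enumerate}
\item Let $\sigma=s_j-s_{j+1}+g$. For each node $u$ on level $j+1$, apply Lemma~\ref{lem:cont}, with $C=C(u)$ and parameters $\sigma,g,r$, to the sets $C(v)$ of its children. Write $D(v)$ for the container assigned to the child $v$.
\item \emph{The forward successor.} Split each such $u$ into nodes $u_f$, one for each fingerprint $f$ used by its children. The node $u_f$ inherits the parent of $u$, if any, and the children with fingerprint $f$. Set
\[
C(u_f)=D_f,\qquad Z(u_f)=\bigcup_{v\in H_f}Z(v).
\]
Then, for each $v$ on level $j$, intersect the sets of $v$ and of its descendants with $D(v)$. The current level becomes $j+1$.
\item \emph{The backward successor.} Start again from the input configuration. For each $v$ on level $j$, remove $D(v)$ from the sets of $v$ and of its descendants. Simultaneously for all $i\le j$, replace $s_i$ by $\max\{s_i,s_j+g\}$. The current level becomes $0$, with $Z(z)=\{z\}$.
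\end{enumerate}
\end{algo}

Starting from the initial configuration, Algorithm~\ref{alg:step} generates a binary tree of configurations. Our cover $Z^*$ is the union of the sets $Z(u)$, over all complete configurations in this tree and all their nodes $u$ on level $L$.

\subsection{Analysis}

\begin{claim}\label{clm:valid}
Both successors are configurations. If $x\in C(z)$ for a leaf $z$ of the input, then $x\in C(z)$ in one of the successors.
\end{claim}

\begin{proof}
Consider the forward successor. We have $D_f\subseteq C(u)$, and the sets below $u_f$ are intersected with $D_f$. So the sets remain nested and keep their size bounds. The container $D_f$ is the union of the input sets $C(v)$ over $v\in H_f$, and hence is covered by the balls of $Z(u_f)$. Moreover,
\[
|Z(u_f)|\le2^{\sigma+3g}\cdot2^{s_0-s_j+4gj}=2^{s_0-s_{j+1}+4g(j+1)}.
\]

Consider the backward successor. The sets remain nested, and a node $v$ on level $j$ with parent $u$ is left with
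\[
|C(v)\setminus D(v)|\le2^{-\sigma}|C(u)|\le2^{-s_j-g}|\Omega|
\]
points. The same bound holds for its descendants, which justifies the new counters. These are again non-increasing multiples of $g$, and $s_L$ is unchanged. Item 4 of Definition~\ref{def:config} holds on level $0$ because $C(z)\subseteq B_z$.

Finally, let $v$ be the ancestor of $z$ on level $j$. If $x\in D(v)$, then $x$ stays in $C(z)$ in the forward successor. Otherwise it stays there in the backward one.
\end{proof}

Divide each path from the initial configuration into \emph{passes}. A pass begins with current level $0$, and ends with a backward step or upon reaching level $L$. It has at most $L$ steps. Forward steps do not change the counters, so a terminal configuration can occur only at the end of a pass.

\begin{claim}\label{clm:passes}
Every path has at most $LM$ passes, and the tree has at most $(L+1)^{LM}$ terminal configurations.
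\end{claim}

\begin{proof}
When a pass begins we have $s_0<k'\le Mg$, so $s_0+\dots+s_{L-1}<LMg$. Every earlier pass ended with a backward step, which increased this sum by at least $g$. Hence there were fewer than $LM$ earlier passes. A pass is determined by its ending, which is either a backward step from one of $L$ levels or the arrival at level $L$. This gives the second bound.
\end{proof}

\begin{claim}\label{clm:roots}
Every configuration in the tree has at most $2^{1+4LM\log(n+1)}$ nodes on level $L$.
\end{claim}

\begin{proof}
Fix a configuration, and let $2^{P_i}$ be its number of nodes on level $i$. Nodes are never merged or deleted, so level $i$ had at most $2^{P_i}$ nodes throughout the path to this configuration.

Level $j+1$ starts with one node. It grows only in forward steps from level $j$, and there is at most one such step in each pass. In such a step $s_0\le(M-1)g$, so $\sigma+g_0\le2Mg$ and
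\[
\frac{\sigma+g_0}{rg}\le\frac{2M}{r}=\frac1{2LM}.
\]
By Item 3 of Lemma~\ref{lem:cont}, the step multiplies the number of nodes on level $j+1$ by at most $(n+1)^2\,2^{P_j/(2LM)}$. Using Claim~\ref{clm:passes}, we get
\[
P_{j+1}\le P_j/2+2LM\log(n+1).
\]
The claim follows since $P_0=n\le2^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{Coverage.} Let $x\in B_z$. By Claim~\ref{clm:valid}, we have $x\in C(z)$ in some terminal configuration. If it is complete, then $x$ belongs to the set of the level-$L$ ancestor of $z$, and so $x$ is covered by $Z^*$. Hence every uncovered point of $B_z$ lies in $C(z)$ in some light configuration. By Claim~\ref{clm:passes}, the number of such points is at most
\[
(L+1)^{LM}\,2^{-k'}|\Omega|\le2^{-k}|\Omega|.
\]

\emph{Size.} A complete configuration is reached by a forward step from a non-terminal one, so it has $s_0<k'$. Claims~\ref{clm:passes} and~\ref{clm:roots} give
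\[
|Z^*|\le(L+1)^{LM}\cdot2^{1+4LM\log(n+1)}\cdot2^{k'+4gL}.
\]
Since $4gL\le\eta k'+4L(g_0+1)$ and $LM=O(\log^2n/\eta)$, this is at most $2^{(1+\eta)k+O(\log^3n/\eta)}$.

\emph{Rounds.} Name a configuration by its path, which has at most $L^2M$ steps. Name a node by its level and its first leaf. We keep tables for the ancestors of each leaf and for membership in $C(v)$ and $Z(v)$, with the path as an extra argument. The counters and the current level are determined by the path. One step of Algorithm~\ref{alg:step} takes $O(r)$ rounds, simultaneously for all nodes and all paths of a given length. One more round defines $Z^*$. The total is $O(L^2Mr)=O(L^3M^3)=O(\log^6n/\eta^3)$.
\end{proof}

\begin{remark}[Extractable information]
Cohen et al.\ also consider the difference $K(R_S)-K(R_S\mid y)$, where the second term allows programs to read the model $y$. Suppose that $\Samp$ outputs the pair $(S,y)$. Our proofs remain valid when $\Omega$ is the set of inputs that produce a given $y$, and they then estimate $K(R_S\mid y)$. So, with probability at least $1-1/n$, this difference can be estimated to within $O(\eta K(R_S)+\log^3n/\eta)$ using the resources of Theorem~\ref{thm:main}.
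\end{remark}

\subsection{Limitations of Theorems~\ref{thm:main} and~\ref{thm:ph}}

Our estimators need a sampling circuit for the data, and they are not practical algorithms. The equivalence in Theorem~\ref{thm:ph} concerns estimators that work for all settings; a particular distribution or relation may be easier. We have not optimized the exponents in Theorem~\ref{thm:main}, and we do not know whether a constant factor can be achieved within $\PH$.

\begin{thebibliography}{99}
\small
\bibitem{BMS} J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28, 2015.
\bibitem{BRS} B. Berger, J. Rompel, and P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. \emph{J. Comput. Syst. Sci.} 49, 1994.
\bibitem{BCG} N. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.} 52, 1996.
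\bibitem{CKS} A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. \emph{J. ACM} 28, 1981.
\bibitem{CKM} E. Cohen, H. Kaplan, Y. Mansour, S. Moran, K. Nissim, U. Stemmer, and E. Tsfadia. Data reconstruction: When you see it and when you don't. \emph{ITCS}, 2025. arXiv:2405.15753.
\bibitem{Coo} A. F. Cooper et al. Extractable memorization from first principles. arXiv:2607.12649, 2026.
\bibitem{FIKU} L. Fortnow, R. Impagliazzo, V. Kabanets, and C. Umans. On the complexity of succinct zero-sum games. \emph{Comput. Complexity} 17, 2008.
\bibitem{IRS} R. Ilango, H. Ren, and R. Santhanam. Hardness on any samplable distribution suffices: New characterizations of one-way functions by meta-complexity. ECCC TR21-082, 2021.
\bibitem{IKM} T. Ito, H. Kobayashi, and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. \emph{CCC}, 2009.
\bibitem{JVV} M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theor. Comput. Sci.} 43, 1986.
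\bibitem{KMNS} H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Bayesian perspective on memorization and reconstruction. arXiv:2505.23658, 2025.
\bibitem{KW} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.
\bibitem{LN} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.
\bibitem{ST} D. Saxton and A. Thomason. Hypergraph containers. \emph{Invent. Math.} 201, 2015.
\bibitem{Sha} A. Shamir. IP = PSPACE. \emph{J. ACM} 39, 1992.
\bibitem{She} A. Shen. IP = PSPACE: Simplified proof. \emph{J. ACM} 39, 1992.
\bibitem{Sto} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{VV} N. Vereshchagin and P. Vit\'anyi. Rate distortion and denoising of individual data using Kolmogorov complexity. \emph{IEEE Trans. Inf. Theory} 56, 2010.
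\bibitem{Zac} S. Zachos. Probabilistic quantifiers and games. \emph{J. Comput. Syst. Sci.} 36, 1988.
\end{thebibliography}

\appendix

\section{Hardness of confirming attacks of low quality}\label{app:hard}

We prove the lower bound in Theorem~\ref{thm:pspace}. Given a quantified Boolean formula, we build a system of sets of equal size. If the formula is true, some of these sets partition the universe. If it is false, every set is slightly biased, and all in the same direction.

\subsection{The set system}

Let $\Phi$ be a fully quantified CNF formula in the variables $X_1,\dots,X_\nu$, quantified in this order. Let $p_0$ be the product, over its clauses, of $1-\prod(1-\text{literal})$, where $\neg X$ is read as $1-X$. Let $\Delta\ge2$ bound its degree in each variable, with $\Delta=O(|\Phi|)$. For a polynomial $h$ and a variable $X$, write $h_0,h_1$ for the substitutions $X=0,1$, and consider the operators
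\[
h\mapsto(1-X)h_0+Xh_1,\qquad h\mapsto h_0h_1,\qquad h\mapsto h_0+h_1-h_0h_1.
\]
For $i=\nu,\dots,1$, apply the first operator to every variable. Then apply the second or the third to $X_i$, according to whether $X_i$ is universal or existential. Append applications of the first operator until the total number $T$ of steps is one less than a power of two.

This yields polynomials $p_0,\dots,p_T$, of degree at most $\Delta$ in each variable. The last is the constant $1$ if $\Phi$ is true, and $0$ otherwise. We work over the field $\F$ whose size $w$ is the least power of two with $w-1\ge2T(\Delta+1)$.

A \emph{record} is a triple $(j,a,b)\in\{0,\dots,T\}\times\F^\nu\times\F$. It is \emph{correct} if $b=p_j(a)$. A \emph{gate} is a pair $(j,\ell)$, where $\ell$ is a line in $\F^\nu$ parallel to the axis of the variable used in passing from $p_j$ to $p_{j+1}$. For $j=T$ we use the first axis. There are $G=(T+1)w^{\nu-1}$ gates.

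A \emph{view} $v$ of a gate specifies two functions, $\mathrm{in}$ and $\mathrm{out}$, on $\ell$. For $j<T$, the function $\mathrm{in}$ is any univariate polynomial of degree at most $\Delta$, and $\mathrm{out}$ is obtained from it by the operator of that step. For $j=T$ there is a single view, with $\mathrm{in}=1$ and $\mathrm{out}=p_0|_\ell$. Reading $j+1$ modulo $T+1$, define
\[
W(v)=\{(j,a,\mathrm{in}(a)):a\in\ell\}\;\cup\;\{(j+1,a,b):a\in\ell,\ b\ne\mathrm{out}(a)\}.
\]
Each $W(v)$ has $w^2$ records, which is a $1/G$ fraction of all records. Every record lies in some $W(v)$ whose function $\mathrm{in}$ is constant.

\begin{claim}\label{clm:true}
If $\Phi$ is true, we can choose one view of each gate so that their sets contain all records.
\end{claim}

\begin{proof}
Choose $\mathrm{in}=p_j|_\ell$ at every gate, which is possible for $j=T$ because $p_T=1$. Then $\mathrm{out}=p_{j+1}|_\ell$ at every gate. A record $(j,a,b)$ is covered by the gate with index $j$ through $a$ if it is correct, and by the gate with index $j-1$ through $a$ otherwise.
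\end{proof}

\begin{claim}\label{clm:false}
If $\Phi$ is false, there is a function $\varphi$ from records to $[-1,1]$ whose mean over all records is at least $\gamma=1/(2w(T+1))$, and whose mean over every $W(v)$ is at most $0$.
\end{claim}

\begin{proof}
Let $\kappa=\frac{w+\Delta}{w(w-1)}\le1$ and $\varphi(j,a,b)=\mathbf 1[b=p_j(a)]-\kappa\cdot\mathbf 1[j\ge1]$. The mean of $\varphi$ is
\[
\frac1w-\frac{\kappa T}{T+1}=\frac{w-1-T(\Delta+1)}{w(w-1)(T+1)}\ge\gamma.
\]
Consider a view with $j<T$. If $\mathrm{in}=p_j|_\ell$, then $W(v)$ has exactly $w$ correct records. Otherwise these two polynomials agree in at most $\Delta$ places, so $W(v)$ has at most $\Delta+w$ correct records. It also has at least $w(w-1)$ records with positive first coordinate. So the sum of $\varphi$ over $W(v)$ is at most $w+\Delta-\kappa w(w-1)=0$. For $j=T$, the set $W(v)$ has no correct records, because $p_T=0$.
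\end{proof}

\subsection{The reduction}

Let $m=|\Phi|^c$ for a sufficiently large constant $c=c(\eps)$. The dataset $S=(x_1,\dots,x_m)$ consists of independent uniform records. A reconstruction is valid if it encodes views $v_1,\dots,v_m$ with $x_i\in W(v_i)$ for all $i$. This setting is constructed in polynomial time, and its size satisfies $m\le n\le m\cdot\poly(|\Phi|)$.

Suppose that $\Phi$ is true. A program that holds $\Phi$ and $m$ gates can compute the views of Claim~\ref{clm:true} at these gates. So for every $S$,
\[
K(R_S)\le m\log G+O(|\Phi|+\log m).
\]

Suppose that $\Phi$ is false. Let $E$ be the set of datasets with $\sum_i\varphi(x_i)\ge\gamma m/2$. By Hoeffding's inequality, $\Pr[S\notin E]\le e^{-\gamma^2m/8}$. A fixed sequence of views $z$ is valid with probability $G^{-m}$. Conditioned on this event, the $x_i$ are independent and uniform in the sets $W(v_i)$. By Claim~\ref{clm:false} and Hoeffding's inequality again,
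\[
\Pr[S\in E\text{ and }z\in R_S]\le G^{-m}e^{-\gamma^2m/8}.
\]
Lemma~\ref{lem:count} now shows that, with probability $1-o(1)$,
\[
K(R_S)\ge m\log G+\gamma^2m/8.
\]

Both $1/\gamma$ and $\log G$ are bounded by polynomials in $|\Phi|$ that do not depend on $c$. For large $c$, each of $n^{-\eps}m\log G$, $\sqrt n$ and $|\Phi|+\log m$ is therefore $o(\gamma^2m)$. Run an estimator with factor $1+n^{-\eps}$ and slack $O(\sqrt n)$ on one sample. Its output is, with probability $1-o(1)$, below $m\log G+\gamma^2m/16$ if $\Phi$ is true and above this value if $\Phi$ is false. This completes the proof of Theorem~\ref{thm:pspace}. \qed

\end{document}
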